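\documentclass{ifacconf}
\usepackage{natbib,amsmath,amssymb,mathptmx}

\newcommand{\eps}{\varepsilon}
\newcommand{\supC}{\mbox{$\sup {\rm C}$}}
\newcommand{\tr}[1]{\xrightarrow{#1}}
\newcommand{\fin}{\mathit{end}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}

\begin{frontmatter}
\title{On the Coarsest Abstractions for Nonblocking Coordination Control of Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  A coordinator for nonblockingness is computed from abstractions of the subsystems. Its optimality is usually secured by sufficient conditions, such as the observer property and local control consistency (LCC). This paper treats the exact condition under complete observation: the abstraction must preserve the states allowed by the supremal nonblocking supervisor, whatever the rest of the plant is. For a finite subsystem of size $n$, we compute the coarsest state partition that determines these states, and a smallest exact abstraction, in time $2^{O(n\log n)}$. We prove, without any complexity-theoretic assumption, that both tasks need time $2^{\Omega(n\log n)}$. For the partition, this holds even for deterministic nonblocking subsystems that satisfy either one of the observer property and LCC. The construction also shows that conflict equivalence and fair testing equivalence are EXPTIME-complete.
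\end{abstract}
\begin{keyword}
  Discrete-event system \sep coordination control \sep nonblockingness \sep abstraction \sep complexity.
\end{keyword}
\end{frontmatter}

\section{Introduction}
  A modular discrete-event system is a synchronous product of subsystems, and the product can block although no subsystem does. The coordination control of \cite{KvS08} adds a coordinator, which should be obtained without forming the global plant. \cite{KMS12} compute a coordinator for nonblockingness from projections of the locally supervised subsystems, after extending the coordinator event set until the projections are observers. For prefix-closed specifications, they add local control consistency (LCC) to reach the monolithic optimum. They leave open how the event set is best extended, and they know of no condition besides the observer property that keeps the projections small. Both points lead to one question: exactly how much of a subsystem does an optimal coordinator need to know?

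  The available answers are sufficient conditions. Observers were introduced by \cite{WW96}, and were combined with control consistency by \cite{FW08} and \cite{SB11}. Weaker conditions for coordination control appear in \cite{KMS14}. Finding a minimum extension is NP-hard, see \cite{FW10} and \cite{KMS15}. Related conditions under partial observation are analyzed by \cite{Mas26} and \cite{MKMJ26}.

  The closest work is on compositional synthesis. \cite{FMFA07}, \cite{MF08}, and \cite{MMF14} require an abstraction to preserve the result of synthesis in every context, and they give sound simplification rules, see the survey of \cite{MMF23}. Our notion of exactness is a state-wise form of their requirement. We know of no earlier decision procedure for it. Its counterpart for verification is the conflict equivalence of \cite{MSR06}, a variant of the fair testing of \cite{RV07}. \cite{WM14} decide these two equivalences in time $2^{O(n)}$, and the best earlier lower bound we know is PSPACE-hardness.

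  In this paper, we answer the question for finite, completely observed subsystems whose abstractions must be valid with every partner. We compute the coarsest information that a subsystem of size $n$ has to report, and a smallest exact abstraction, in time $2^{O(n\log n)}$. The exponent is optimal up to a constant factor, unconditionally. In particular, no algorithm that runs in the time of a subset construction solves the problem, so synthesis is provably harder here than verification. Moreover, every sound polynomial-time abstraction method keeps half of the states of some subsystems that have exponentially smaller exact abstractions. For the natural projection onto the interface, we show that the observer property and LCC are necessary as well as sufficient.

  Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:exact} states the problem and treats natural projections. Section~\ref{sec:upper} gives the algorithm. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:conflict} deals with conflict equivalence, and Section~\ref{sec:concl} concludes. The published results we use are stated at the end.

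\section{Preliminaries and definitions}\label{sec:prelim}
  For the basic notions of supervisory control, see \cite{CL08}. Every event is either controllable or uncontrollable, and $E_u$ is the set of uncontrollable events. A {\em generator\/} $G=(Q,E,\to,q_0,Q_m)$ is a finite, possibly nondeterministic automaton, with generated language $L(G)$ and marked language $L_m(G)$. It is {\em trim\/} if every state is reachable and can reach a marked state. The states of a synchronous product $G\|T$ are all pairs of states, reachable or not. A pair is marked if both entries are.

  A set $Z\subseteq Q$ is {\em admissible\/} if no uncontrollable transition leaves $Z$, and every state of $Z$ has a path within $Z$ to a marked state. Unions of admissible sets are admissible, so there is a largest one, denoted by $W(G)$. Its states are {\em winning}, and the other states are {\em losing}. If $G$ is deterministic, its restriction to $W(G)$ marks the supremal controllable sublanguage $\supC(L_m(G),L(G),E_u)$.

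  This covers the specifications of coordination control. Let $K\subseteq L_m(G_1\|G_2\|G_k)$ be conditionally decomposable, that is, $K=P_{1+k}(K)\|P_{2+k}(K)$, where $P_{i+k}$ projects onto the events of $G_i\|G_k$. Compose $G_i\|G_k$ with a complete deterministic automaton for $P_{i+k}(K)$. The product of the two results generates the plant language and marks $K$. We therefore treat specifications as parts of the subsystems.

  A {\em subsystem\/} is a generator with an {\em interface\/} $\Sigma\subseteq E$. Its other events are {\em private}. Its {\em size\/} is the total number of states, transitions, and interface events. A {\em partner\/} is a generator whose event set contains $\Sigma$ and no private event of the subsystem. Its events outside $\Sigma$ are called private as well. A generator that does not use an event of $\Sigma$ becomes a partner by adding self-loops. Only the controllability of a private event matters, so we write $\tau_c$ for controllable and $\tau_u$ for uncontrollable private events. These never synchronize.

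  \begin{defn}
    The {\em profile\/} of a state $t$ of a partner $T$ is the set $\{q\in Q\mid (q,t)\in W(G\|T)\}$. We write $q\preceq q'$ if every profile that contains $q$ contains $q'$. The states are {\em equivalent}, $q\approx q'$, if $q\preceq q'$ and $q'\preceq q$. States of two subsystems with the same interface are compared in their disjoint union.
  \end{defn}

  Nondeterminism is only a convenience. Call a subsystem or partner {\em binary\/} if each state has exactly two transitions, one labeled by a special private uncontrollable event $\rho$, and one by an event of $\Sigma\cup\{\tau_c,\tau_u\}$. Binary generators are deterministic.

  \begin{lem}\label{lem:binary}
    A subsystem or partner of size $n$ can be made binary, with at most $n$ states, by splitting its states into copies. In a product of a subsystem and a partner, replacing a state by any of its copies does not change whether a pair is winning.
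  \end{lem}
  \begin{pf}
    Give every state without transitions a $\tau_u$-loop. Replace a state with $d$ transitions by a $\rho$-cycle of $d$ copies, marked if the state is marked. Each copy carries one of the transitions, directed to a copy of its target. The preimage of an admissible set of the old product is admissible. An admissible set of the new product contains whole $\rho$-cycles, so its image is admissible too.
  \qed\end{pf}

  \begin{lem}\label{lem:and}
    Let $q$ have at least one $\tau_u$-transition and no uncontrollable interface transition. Then $(q,t)$ is winning if and only if $(q',t)$ is winning for all $q\tr{\tau_u}q'$.
  \end{lem}
  \begin{pf}
    Necessity is clear. Add to $W(G\|T)$ all pairs $(q,t)$ that satisfy the condition. The condition is preserved by $\tau_u$-transitions of $T$, and every added pair has a transition into $W(G\|T)$. Hence the enlarged set is admissible.
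  \qed\end{pf}

\section{Exact abstractions and coordination}\label{sec:exact}
  A {\em report\/} of a subsystem $G$ is a map $\theta$ defined on its states. It is {\em sufficient\/} if, for every partner, $\theta(q)$ and $t$ determine whether $(q,t)$ is winning. This means that $\theta(q)=\theta(q')$ implies $q\approx q'$. The partition into equivalence classes is thus the coarsest sufficient report.

  An {\em exact abstraction\/} of $G$ is a subsystem $H$ with the same interface, together with a map $\theta$ into the states of $H$ such that $q\approx\theta(q)$ for all $q$. Such a map is a sufficient report.

  \begin{prob}\label{problem}
    Given a subsystem, compute its coarsest sufficient report and an exact abstraction of the least size. $\hfill\diamond$
  \end{prob}

  The problem concerns one subsystem at a time, but its solutions combine to an optimal coordinator.

  \begin{prop}\label{prop:coord}
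    Let $G_i$ and $H_i$ be subsystems with interface $\Sigma_i$, for $i=1,\dots,r$, such that no private event of $G_i$ or $H_i$ occurs in a subsystem with a different index. If $q_i\approx h_i$ for all $i$, then $(q_1,\dots,q_r)\in W(\|_i G_i)$ if and only if $(h_1,\dots,h_r)\in W(\|_i H_i)$.
  \end{prop}
  \begin{pf}
    Replace one coordinate at a time. In step $i$, the product of the other $r-1$ generators is a partner for $G_i$ and $H_i$.
  \qed\end{pf}

  Hence, for deterministic $G_i$ with exact abstractions $(H_i,\theta_i)$, a coordinator can store $W(\|_i H_i)$ and permit a transition exactly when the reports of its target form a stored tuple. If the initial tuple is stored, the closed loop is nonblocking and equals the monolithic optimum. Otherwise, that optimum is empty.

  Reports can also be given by events. An extension $E'$, with $\Sigma\subseteq E'\subseteq E$, is {\em sufficient\/} for a deterministic $G$ if words of $L(G)$ with the same projection onto $E'$ lead to equivalent states. Suppose that every subsystem uses a sufficient extension. By Proposition~\ref{prop:coord}, the projection of a word onto the union of the extensions then determines whether the word ends in a winning state. Once $\approx$ is known, sufficiency is a reachability question on pairs of states.

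  \begin{exmp}
    Let $\Sigma=\{a,b\}$ be controllable. Let $G$ have the transitions $q_0\tr{\tau_u}q_1\tr{a}q_0$ and $q_0\tr{b}q_2$, where only $q_2$ is marked. The projection onto $\Sigma$ is not an observer, because $b$ is not available after $\tau_u$. Yet $q_0\approx q_1$ by Lemma~\ref{lem:and}, so $\Sigma$ is sufficient without any extension. Merging $q_0$ with $q_1$, however, does not give an exact abstraction. With a partner that executes $b$ and stops in a marked state, the merged state is winning and $q_0$ is losing. The two parts of Problem~\ref{problem} are therefore different.
  \hfill$\triangleleft$\end{exmp}

\subsection{Natural projections}
  Let $G$ be trim and deterministic, and let $P$ be the projection onto $\Sigma$. It is an {\em observer\/} if, whenever $s\in L(G)$ and $P(s)v\in P(L_m(G))$, there is $s'$ with $ss'\in L_m(G)$ and $P(s')=v$. It is {\em LCC\/} if, whenever $ss'u\in L(G)$ with $u\in\Sigma\cap E_u$ and $P(s')=\eps$, there is a word $s''$ of private uncontrollable events with $ss''u\in L(G)$.

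  The sufficiency part of the next theorem is essentially due to \cite{SB11}. We include a proof for our definitions.

  \begin{thm}\label{thm:proj}
    Let $G$ be trim and deterministic, and let $H$ be a trim deterministic generator marking $P(L_m(G))$. The state of $G$ after $s$ is equivalent to the state of $H$ after $P(s)$, for all $s\in L(G)$, if and only if $P$ is an observer and LCC.
  \end{thm}
  \begin{pf}
    Write $q\,B\,h$ if some $s$ leads to $q$ and $P(s)$ leads to $h$. Assume both properties and fix a partner $T$. Consider the pairs $(q,t)$ such that $q\,B\,h$ for some winning $(h,t)$. They are closed under uncontrollable transitions, because $H$ follows every move of $G$. By the observer property, a winning path from $(h,t)$ to a marked state lifts to a path of such pairs from $(q,t)$ to a marked state. Hence these pairs are winning.

    Next consider the pairs $(h,t)$ such that $q\,B\,h$ for some winning $(q,t)$. Paths to marked states project to this set. It is closed under $\tau_u$-transitions of $T$. If $h$ enables $u\in\Sigma\cap E_u$, the observer property and LCC give a private uncontrollable path from $q$ to a state that enables $u$. So the set is closed under $u$ as well, and it is admissible.

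    Conversely, let $q\,B\,h$ imply $q\approx h$, and take $q\,B\,h$. If $v$ leads from $h$ to a marked state, let the partner be a path labeled $v$ and marked only at its end. Its first state is winning with $h$, hence with $q$. This is the observer property.

    Suppose that $h$ enables $u\in\Sigma\cap E_u$, but no private uncontrollable path from $q$ reaches a state that enables $u$. Let $t$ have a $u$-transition to an unmarked state without transitions, and a $\tau_c$-transition to a marked state with loops on $\Sigma$. Then $(h,t)$ is losing, whereas $(q,t)$ is winning because $G$ is trim. This contradiction proves LCC.
  \qed\end{pf}

\section{Computation of the coarsest report}\label{sec:upper}
  We compute all profiles by a game in which one player builds a partner together with a proof of its winning set. Quantifying over environments by automata on trees is a known technique, see \cite{KV99}. The following certificates keep the exponent at $O(n\log n)$.

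  A {\em certificate\/} for a set $Z$ of states of a generator {\em flags\/} some states and {\em selects\/} some transitions so that the following holds.
  \begin{enumerate}
    \item[(C1)] Each state of $Z$ is flagged, and its uncontrollable transitions lead into $Z$. Either it is marked and has no selected transition, or it has exactly one, which leads into $Z$.
    \item[(C2)] Each flagged state outside $Z$ has exactly one selected transition, which is uncontrollable and leads outside $Z$.
    \item[(C3)] Each unflagged state is unmarked, and all its transitions are selected and lead outside $Z$.
    \item[(C4)] No infinite path of selected transitions visits flagged states infinitely often.
  \end{enumerate}

  \begin{lem}\label{lem:cert}
    A set $Z$ has a certificate if and only if it is the winning set $W$.
  \end{lem}
  \begin{pf}
    By (C1) and (C4), a set with a certificate is admissible, so $Z\subseteq W$. Suppose that $W\setminus Z$ is nonempty. From a flagged state of $W\setminus Z$, the selected transition stays in $W\setminus Z$ by (C2). From an unflagged one, follow a path within $W$ to a marked state, and stop at the first flagged state. By (C3), such a state exists, and the path up to it is selected and avoids $Z$. Repeating these steps contradicts (C4).

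    Conversely, start with all states and remove states in stages until the remaining set is admissible. If some state has an uncontrollable transition to a removed state, then remove it, flag it, and select that transition. Otherwise, remove all states that have no path within the remaining set to a marked state. Leave them unflagged and select all their transitions. No winning state is ever removed, so the process ends with $W$. A selected transition never leads to $W$ or to a later stage, and from a flagged state it leads to an earlier stage. Finally, flag the states of $W$. At each unmarked one, select the first transition of a shortest path within $W$ to a marked state. Then (C1)--(C4) hold.
  \qed\end{pf}

  Let $G$ have $n$ states. A {\em tile\/} consists of
  \begin{itemize}
    \item a partner with states $*,0,1$ and transitions $*\tr{\rho}0$ and $*\tr{e}1$, where $e\in\Sigma\cup\{\tau_c,\tau_u\}$ and $*$ may be marked,
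    \item sets $Z_*,Z_0,Z_1\subseteq Q$, and
    \item flags and selected transitions at the states $Q\times\{*\}$ of the product.
  \end{itemize}
  We require (C1)--(C3) at the states $Q\times\{*\}$, for $Z=\bigcup_d Z_d\times\{d\}$. We also require that no cycle of selected transitions contains a flagged state. For a flagged state, it is enough to record the target of its selected transition. Hence there are at most $2(|\Sigma|+2)\,8^n(3n+2)^n$ tiles.

  The {\em tile game\/} is played on subsets of $Q$. At a position $Z$, Builder chooses a tile with $Z_*=Z$, and loses if there is none. The opponent chooses $d\in\{0,1\}$, and the game continues at $Z_d$. An infinite play yields a graph of selected transitions, in which the states $Q\times\{d\}$ of each tile are identified with the states $Q\times\{*\}$ of the next. The play is {\em bad\/} if some path of this graph visits flagged states infinitely often. Builder wins the infinite plays that are not bad.

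  By the condition on cycles, such a path crosses infinitely many tiles. Bad plays are therefore accepted by a nondeterministic B\"uchi automaton with $2n+1$ states that reads pairs of a tile and a direction. It stays in its initial state for a while, and then guesses the path. It stores the state of $G$ in which the path leaves the tile, and a bit telling whether the path met a flag in that tile. The states in which this bit is set are accepting.

  \begin{alg}[Computation of the coarsest report]\label{alg} $ $
    \begin{enumerate}
      \item Enumerate the tiles of $G$.
      \item Convert the automaton for bad plays into a deterministic parity automaton.
      \item Solve the product of this automaton with the tile game.
      \item Put two states in the same class if they belong to the same sets $Z$ from which Builder wins.
    \end{enumerate}
  \end{alg}

  \begin{thm}\label{thm:upper}
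    For a subsystem with $n$ states, Algorithm~\ref{alg} computes $\approx$ in time $2^{O(n\log n)}$ times a polynomial in the size. Every profile is attained by a deterministic partner with $2^{O(n\log n)}$ states.
  \end{thm}
  \begin{pf}
    We show that Builder wins exactly from the profiles. Let $Z$ be the profile of a state $t$ of $T$. By Lemma~\ref{lem:binary}, we may take $T$ binary. A certificate for $W(G\|T)$ gives a tile for each state of $T$. Builder starts at $t$, plays the tile of the current state, and follows the transition chosen by the opponent. Paths in the graph of a play map to selected paths of $G\|T$, so no play is bad.

    Conversely, let Builder win from $Z$. By Lemma~\ref{aux:parity}, Builder has a positional winning strategy in the product game. Builder's vertices that are reachable under this strategy form a binary partner $T$, with the marking and transitions of the chosen tiles. The tiles define a set of states of $G\|T$, with flags and selected transitions that satisfy (C1)--(C3). An infinite selected path with finitely many moves of $T$ eventually stays in one tile, and so meets finitely many flags. Any other infinite selected path lies in the graph of a play consistent with the strategy. Hence (C4) holds. By Lemma~\ref{lem:cert}, $Z$ is the profile of the initial state of $T$.

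    By Lemma~\ref{aux:det}, the parity automaton has $2^{O(n\log n)}$ states and $O(n)$ priorities. Thus Builder has $2^{O(n\log n)}$ vertices, and the opponent has $(|\Sigma|+2)\,2^{O(n\log n)}$. After adding $2^{O(n)}$ dummy vertices if necessary, Lemma~\ref{aux:parity} gives the time bound.
  \qed\end{pf}

  \begin{cor}\label{cor:upper}
    For a subsystem of size $n$, Problem~\ref{problem} is solvable in time $2^{O(n\log n)}$.
  \end{cor}
  \begin{pf}
    The subsystem is an exact abstraction of itself. There are $2^{O(n\log n)}$ generators $H$ of size at most $n$ over $\Sigma\cup\{\tau_c,\tau_u\}$. For each, apply Theorem~\ref{thm:upper} to the disjoint union of $G$ and $H$, and test whether every state of $G$ is equivalent to a state of $H$.
  \qed\end{pf}

\section{Lower bounds}\label{sec:lower}
  A set of states holds only $n$ bits. We show that a subsystem with $O(n)$ states can force its partner to maintain a permutation of $n$ items, and we use the permutation as a rewritable memory of $\Theta(n\log n)$ bits. The idea that the absence of an infinite ascending path enforces a linear order comes from the lower bound of \cite{Mic88} for B\"uchi complementation.

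\subsection{Register games}
  A {\em register game\/} has nonempty finite sets $X$ of {\em requests\/} and $Y$ of {\em responses}, and a nondeterministic automaton $\NN$ over $X\times Y$ that does not accept $\eps$. The words accepted by $\NN$ are {\em forbidden}. The game also has $\ell\ge2$ registers, which hold the numbers $1,\dots,\ell$ in some order. Each response has one of the following {\em actions}:
  \begin{itemize}
    \item {\em idle}, which does nothing;
    \item {\em rotate}, which shifts the contents cyclically by one register;
    \item {\em swap}, which exchanges the contents of registers 1 and 2;
    \item {\em claim $(i,j)$}, with $\{i,j\}=\{1,2\}$, which changes nothing and is {\em true\/} if register $i$ holds less than register $j$.
  \end{itemize}
  A {\em strategy\/} is a finite Mealy machine that answers each request with a response. Its {\em plays\/} are the resulting words over $X\times Y$, whose letters we call {\em rounds}. A strategy is {\em winning\/} if, for some initial content of the registers, all claims in all plays are true, and no play has a forbidden factor.

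  \begin{lem}\label{lem:game}
    Let $L$ be decidable in time $2^{O(m\log m)}$. From a word $\xi$ of length $m$, one can construct in polynomial time a register game that has a winning strategy if and only if $\xi\in L$. It has $O(m)$ registers, $\NN$ has $O(m)$ states and transitions, and $X$ and $Y$ depend only on $L$. If $L$ is decidable in time $2^{O(m)}$, all responses can be taken idle.
  \end{lem}
  \begin{pf}
    By Lemma~\ref{aux:alt}, $L$ is decided by an alternating machine that uses $O(m\log m)$ bits and always halts. We simulate it by an alternating machine $M$ with one tape of $s=O(m)$ cells and $\ell=O(m)$ registers, $\ell$ even. The machine $M$ can rotate, swap, and compare registers 1 and 2.

    Rotations and a swap exchange any two neighboring registers. Using counters on its tape, $M$ can therefore compare or exchange any two registers. For a content $v$, let
    \[
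      d_i=|\{j<i\mid v(j)<v(i)\}|\in\{0,\dots,i-1\}
    \]
    be the digits of its inversion table. The machine reads $d_i$ by counting. To increase $d_i$ by one, it exchanges register $i$ with the register $j<i$ that holds the least number greater than $v(i)$. This preserves the relative order of the first $i-1$ registers and the set of numbers in the first $i$ registers. Hence no other digit changes. Decreasing $d_i$ is symmetric. The digits with $i>\ell/2$ thus form $\ell/2$ independent cells of $\lfloor\log_2(\ell/2)\rfloor$ bits. The machine clears these cells and uses them for the simulation. It always halts and, {\em for every initial content}, it accepts if and only if $\xi\in L$. If $L$ is decidable in time $2^{O(m)}$, the tape alone suffices.

    We now encode $M$ in the manner of \cite{MS72}. Each configuration of the tape is a word of length $s$ over a fixed alphabet $\Gamma$, in which one symbol carries the control state. It has two successors, numbered 0 and 1, which may coincide. A comparison goes to successor 0 if register 1 holds less than register 2, and to successor 1 otherwise. A halting configuration is its own successor.

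    Let $X=\{0,1,\#\}$. The responses are the symbols of $\Gamma$, which are idle, and the {\em separators}, which consist of a bit and an action. If $M$ uses no registers, we keep only the idle separators. A factor is forbidden if it has no request $\#$ after its first round and it violates one of the following rules.
    \begin{enumerate}
      \item From a round with request $\#$ on, the responses are an idle separator, the initial configuration for $\xi$, and a separator.
      \item A separator is followed by a separator $s+1$ rounds later. A symbol of $\Gamma$ is followed, $s+1$ rounds later, by the symbol that $M$ computes from it, its two neighbors, and the bit of the next separator.
      \item The first separator after a control state has the action that this state prescribes. For a comparison, this is the claim that corresponds to the bit of the separator. For a universal state, the bit equals the request of that round.
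      \item The rejecting state does not occur.
    \end{enumerate}
    To detect a violation, $\NN$ stores a bounded number of symbols and counts to at most $s+3$. So it has $O(m)$ states and transitions.

    Let $\xi\in L$, and fix any initial content. The strategy keeps track of the registers and writes a computation of $M$, making existential choices that preserve acceptance. It starts from the initial configuration in the first round, and again at every request $\#$. This is possible because $M$ accepts from every content. The strategy is finite and winning.

    Let $\xi\notin L$, and consider a strategy whose claims are true and which obeys rules (1)--(3). Request $\#$ in the first round only, and choose a rejecting successor at every universal state. The play spells a computation of $M$ that reaches the rejecting state. Hence the strategy is not winning.
  \qed\end{pf}

\subsection{From games to subsystems}
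  Fix a register game. We may assume that $\NN$ has one initial state $w$ and one accepting state $a$, that $a$ has no transitions in $\NN$, and that all other states are reachable. Let $N$ be the set of its states other than $a$. The interface is $\Sigma=X\times Y$, and all its events are controllable. For $\sigma\in\Sigma$, let $\pi_\sigma(i)$ be the register to which the action of $\sigma$ moves the content of register $i$.

  The subsystem $G$ consists of $\NN$ and the transitions
  \begin{align*}
    &a\tr{\tau_u}\fin,\quad a\tr{\tau_u}a_x\tr{(x,y)}a && (x\in X,\ y\in Y),\\
    &w\tr{\sigma}w,\quad p\tr{\tau_c}w && (\sigma\in\Sigma,\ p\in N),\\
    &w\tr{\tau_c}r_i\tr{\sigma}r_{\pi_\sigma(i)} && (\sigma\in\Sigma,\ 1\le i\le\ell),\\
    &r_i\tr{\sigma}f_j && (\sigma\text{ claims }(i,j)),\\
    &f_j\tr{\tau_u}a,\quad f_j\tr{\tau_u}r_j && (j=1,2),\\
    &g\tr{\tau_u}a,\quad g\tr{\tau_u}w.
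  \end{align*}
  The initial state is $g$, and only $\fin$ is marked.

  The state $a$ obliges a partner to answer every request. The states of $N$ look for a forbidden factor. The states $r_i$ follow one number through the registers, and may switch to a number that is claimed to be larger. A switch opens a way to $a$, but it can be permitted only if the larger number is winning too.

  \begin{lem}\label{lem:red}
    The game has a winning strategy if and only if $g\not\approx a$. A partner $T$ that distinguishes $g$ from $a$ yields a winning strategy with no more states than $T$.
  \end{lem}
  \begin{pf}
    By Lemma~\ref{lem:and}, a partner state $t_0$ distinguishes $g$ from $a$ exactly if $(a,t_0)$ is winning and $(w,t_0)$ is losing. We write $W$ for $W(G\|T)$.

    Assume that there is a winning strategy. Let the states of $T$ be the reachable pairs of a state of the strategy and a content. All are marked, and the transitions are the rounds of the strategy. Let $t_0$ be the initial state. The pairs with first entry $a$, $a_x$, or $\fin$ form an admissible set, so $(a,t_0)\in W$.

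    Let the {\em value\/} of $(r_i,t)$ be the number in register $i$ at $t$. Suppose that some such pair is winning, and take one of the largest value. Its path within $W$ to a marked state keeps this value until it enters some $(f_j,t')$. Then $(r_j,t')\in W$, and this pair has a larger value because claims are true. Hence all pairs $(r_i,t)$ are losing. A path within $W$ from $(w,t_0)$ to a marked state would therefore reach $a$ through $\NN$. After its last visit to $w$, it would read a forbidden factor of a play. Thus $(w,t_0)\notin W$.

    Conversely, let $T$ be any partner with $(a,t_0)\in W$ and $(w,t_0)\notin W$. Define
    \[
      R=\{t\mid (a,t)\in W\},\qquad R_x=\{t\mid (a_x,t)\in W\},
    \]
    and $R^+=\bigcup_x R_x$. Then $R\subseteq R_x$ for every $x$, and all these sets are closed under $\tau_u$-transitions. Call a transition of $T$ {\em usable\/} if it is private with both ends in $R^+$, or if it is an interface transition from $R^+$ into $R$. A path within $W$ from $(a_x,t)$ to a marked state shows the following.
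    \begin{enumerate}
      \item[$(*)$] From every $t\in R_x$ there is a usable path into $R$ that consists of private transitions followed by one event $(x,y)$.
    \end{enumerate}

    The set $W\cup(N\times R^+)$ is closed under uncontrollable transitions. It is not admissible, because it contains $(w,t_0)$. Since every state of $N$ can return to $w$, there is $t_1\in R^+$ such that
    \begin{enumerate}
      \item[$(**)$] no path from $(w,t_1)$ reaches $W$ through $N\times R^+$.
    \end{enumerate}

    Place $\ell$ distinct tokens in the registers. Consider the finite graph of pairs $(t,v)$, where $t\in R^+$ and $v$ is a placement. Its edges are the usable transitions, and interface events move the tokens according to their actions. Let $C$ be a bottom strongly connected component reachable from some $(t_1,v)$. For tokens $\alpha$ and $\beta$, write $\alpha\lhd\beta$ if an edge of $C$ claims $(i,j)$ while $v(i)=\alpha$ and $v(j)=\beta$.

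    We show that $\lhd$ is acyclic. Otherwise, let $D$ be the set of tokens on a cycle. Add to $W$
    \begin{itemize}
      \item all $(r_i,t)$ with $(t,v)\in C$ and $v(i)\in D$, and
      \item all $(f_j,t)$ with $(t,v)\in C$, $t\in R$, and $v(j)\in D$.
    \end{itemize}
    The $\tau_u$-transitions of $T$ from these pairs are edges of $C$ and preserve $R$. The transitions of $f_j$ lead to $(a,t)\in W$ and to the added pair $(r_j,t)$. So the enlarged set is closed under uncontrollable transitions. Take an added pair $(r_i,t)$ with token $\alpha$, and let $\alpha\lhd\beta$ with $\beta\in D$. Follow $\alpha$ along a path of $C$ to an edge that witnesses $\alpha\lhd\beta$. On this edge, move to $f_j$, and then to $a$. This path stays in the enlarged set and ends in $W$. Hence all added pairs are winning. But $(w,t_1)$ reaches one of them by following a path to $C$ and then moving to some $r_i$. This contradicts $(**)$.

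    Number the tokens by $1,\dots,\ell$ so that $\alpha\lhd\beta$ implies $\alpha<\beta$. Then all claims on edges of $C$ are true. By $(*)$, $C$ contains a pair $(t_2,v_2)$ with $t_2\in R$. Fix one path as in $(*)$ for each $t\in R$ and $x\in X$. These paths define a strategy with state set $R$ and initial state $t_2$. With the initial content $v_2$, its plays follow edges of $C$, so their claims are true.

    Suppose that a play has a forbidden factor. From $(w,t_1)$, follow usable transitions to the start of this factor while staying in $w$, and then read the factor in $\NN$. This path runs through $N\times R^+$ and ends in $\{a\}\times R\subseteq W$, which contradicts $(**)$. The strategy is therefore winning.
  \qed\end{pf}

  The observer property can be added without changing the equivalence.

  \begin{lem}\label{lem:obs}
    Let $G$ be trim and deterministic, with state set $Q$ and only controllable interface events. Obtain $G^+$ by adding an uncontrollable interface event $z$, a marked state $\top$ with loops on $\Sigma\cup\{z\}$, and a transition with a new private controllable event from every state of $Q$ to $\top$. Then the projection of $G^+$ onto its interface is an observer. Two states of $Q$ are equivalent in $G^+$ if and only if they are equivalent in $G$.
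  \end{lem}
  \begin{pf}
    Every state can execute every interface word through $\top$, which gives the observer property. We show that $G$ and $G^+$ have the same profiles on $Q$.

    Given a partner of $G$, add $z$-transitions from all its states to a new unmarked state without transitions. All pairs $(\top,t)$ become losing, so the profiles on $Q$ are unchanged.

    Given a partner $T$ of $G^+$, let $U=\{t\mid(\top,t)\in W(G^+\|T)\}$. Obtain $T'$ by deleting $z$ and turning each state of $U$ into a marked state whose only transitions are loops on $\Sigma$. The pairs in $Q\times U$ are winning in $G\|T'$ because $G$ is trim. They are winning in $G^+\|T$ because they can move to $\top$, and their uncontrollable transitions are private and stay in $Q\times U$. A pair $(q,t)$ with $q\in Q$ and $t\notin U$ has the same marking and transitions in both products, apart from a controllable transition to the losing state $(\top,t)$. So the same pairs with first entry in $Q$ are winning in both products.
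  \qed\end{pf}

\subsection{Optimality of the algorithm}
  \begin{thm}\label{thm:lower}
    Consider either of the following classes of trim deterministic subsystems:
    \begin{enumerate}
      \item[(a)] all interface events are controllable, so that $P$ is LCC;
      \item[(b)] $P$ is an observer and $P(L_m(G))=\Sigma^*$.
    \end{enumerate}
    For each class, there are a fixed event set and $\delta>0$ such that deciding the equivalence of two states of an $n$-state subsystem over this event set is EXPTIME-complete and is impossible in deterministic time $O(2^{\delta n\log n})$. The same holds for deciding whether a given extension is sufficient.
  \end{thm}
  \begin{pf}
    Membership in EXPTIME follows from Theorem~\ref{thm:upper}. Take the language $L$ of Lemma~\ref{aux:hier} for $S(m)=m\log m$. Lemmas~\ref{lem:game} and~\ref{lem:red} map a word $\xi$ of length $m$ to a subsystem of size $O(m)$ in which $g\not\approx a$ if and only if $\xi\in L$. It is trim, since every $r_i$ reaches $a$ by rotations and a claim. Lemma~\ref{lem:binary} makes it deterministic over a fixed event set and keeps it trim. This gives class (a), and Lemma~\ref{lem:obs} gives class (b).

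    The reduction takes polynomial time, so the problem is EXPTIME-hard. The subsystems have $n\le cm$ states for a constant $c$. For $\delta=1/(2c)$, an algorithm with time $O(2^{\delta n\log n})$ would decide $L$ in time $O(2^{m\log m})$, which is impossible.

    For extensions, add a new initial state $\iota$ before applying Lemma~\ref{lem:obs}. Give it the transitions $\iota\tr{e_u}a$ and $\iota\tr{e_c}g$, where $e_u$ and $e_c$ are new private events, uncontrollable and controllable, respectively. Then $\iota\approx a$ by Lemma~\ref{lem:and}. Let $E'$ contain all events except $e_c$. The only distinct states reached by words with the same projection onto $E'$ are $\iota$ and $g$. Hence $E'$ is sufficient if and only if $g\approx a$.
  \qed\end{pf}

  The bound on the partner in Theorem~\ref{thm:upper} is tight as well.

  \begin{prop}
    Over a fixed event set, there are trim deterministic subsystems with $O(\ell)$ states, two of which are inequivalent but are distinguished by no partner with fewer than $\ell!$ states.
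  \end{prop}
  \begin{pf}
    Let the requests be ``rotate'', ``swap'', and ``ask''. Forbid every round in which the response is not a rotation, a swap, or a claim, respectively. The strategy that stores the content is winning. In any winning strategy, every content is reached by some sequence of requests. Two different contents order some two registers differently. The same further requests bring the numbers in these registers to registers 1 and 2, and ``ask'' then needs different responses. So different contents are reached in different states of the strategy. Now apply Lemmas~\ref{lem:red} and~\ref{lem:binary}.
  \qed\end{pf}

  Finally, the lower bound applies to abstractions, even if they are far from the smallest.

  \begin{cor}\label{cor:approx}
    The following holds for trim deterministic subsystems over a fixed event set.
    \begin{enumerate}
      \item For some $\delta'>0$, no deterministic algorithm computes a smallest exact abstraction of every subsystem of size $n$ in time $O(2^{\delta' n\log n})$.
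      \item Consider any deterministic polynomial-time algorithm that always outputs a sufficient report. There are subsystems with arbitrarily large numbers $n'$ of states for which its report has at least $n'/2$ values, although an exact abstraction with $O(\log n'/\log\log n')$ states exists.
    \end{enumerate}
  \end{cor}
  \begin{pf}
    Take a subsystem $G$ of class (a) from the proof of Theorem~\ref{thm:lower}, with size $n$ and initial state $g$. Choose distinct $e,e'\in\Sigma$. Add states $p_1,\dots,p_h$, make $p_1$ initial, and add the transitions
    \[
      p_j\tr{e}p_{j+1},\quad p_j\tr{e'}a\quad(j<h),\qquad p_h\tr{e}p_h,\quad p_h\tr{e'}g.
    \]
    Suppose that $g\approx a$. Map every $p_j$ to one state $p$ with $p\tr{e}p$ and $p\tr{e'}a$. With any partner, the image and the preimage of the winning set are admissible. So this is an exact abstraction, of size $n+3$.

    Suppose that $g\not\approx a$, and let $t$ be winning with $a$ and losing with $g$. For $i<j$, a partner that executes $e^{h-j}e'$ and arrives at $t$ is winning with $p_i$ and losing with $p_j$. So every sufficient report has at least $h$ values.

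    For (1), let $h=n+4$. The least size of an exact abstraction then tells whether $g\approx a$, and the new subsystem has size $O(n)$.

    For (2), let $h=2^{\lceil\eta n\log n\rceil}$. Choose $\eta>0$ so small that the construction and the algorithm together run within the time excluded by Theorem~\ref{thm:lower}. If the report had fewer than $h$ values for all but finitely many instances with $g\approx a$, counting the values would decide whether $g\approx a$. So it has at least $h$ values for infinitely many of them. For large $n$, we have $h\ge n'/2$ and $n=O(\log n'/\log\log n')$.
  \qed\end{pf}

\section{Conflict equivalence}\label{sec:conflict}
  In this section, all events of subsystems and partners are uncontrollable. A pair is then winning exactly if the product started in it is nonblocking, and $\approx$ is the {\em conflict equivalence\/} of \cite{MSR06}. If all states of the subsystem are marked, the partner alone decides success. Then $\approx$ says that two states pass the same should-tests, which is the {\em fair testing equivalence\/} of \cite{RV07}.

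  \begin{thm}\label{thm:conflict}
    Conflict equivalence and fair testing equivalence of finite generators are EXPTIME-complete. There are a fixed event set and $\delta>0$ such that neither is decidable in deterministic time $O(2^{\delta n})$ for $n$-state generators over this set.
  \end{thm}
  \begin{pf}
    For membership, run Algorithm~\ref{alg} without the tiles whose event is $\tau_c$. For hardness, take the language of Lemma~\ref{aux:hier} for $S(m)=m$, and the game with idle responses from Lemma~\ref{lem:game}. In its subsystem, delete the states $r_i$ and $f_j$, make all events uncontrollable, and mark all states. Add a loop at $\fin$ with a new interface event $b$. The result has $O(m)$ states. By Lemma~\ref{lem:and}, it suffices to show that $a\not\preceq w$ if and only if there is a winning strategy.

    View a winning strategy as a partner with unmarked states. Add $b$-transitions from all of them to one new marked state without transitions. The initial state of this partner is winning with $a$. It is losing with $w$, because $a$ cannot be reached, and hence $b$ cannot occur.

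    Assume that there is no winning strategy. Fix a partner, and let $R=\{t\mid(a,t)\in W\}$. The set $R$ is closed under all transitions not labeled $b$. Hence $W\cup(N\times R)$ is closed under all transitions. It remains to show that $(w,t)$ can reach a marked state for every $t\in R$. This is clear if $t$ can reach a marked state without $b$. Otherwise, let $t'$ be reachable from $t$ without $b$, and let $x\in X$. A path from $(a_x,t')$ to a marked state must begin with private transitions followed by an event $(x,y)$. These paths define a strategy with initial state $t$. One of its plays has a forbidden factor, which takes $(w,t)$ to $\{a\}\times R\subseteq W$. Thus $a\preceq w$.
  \qed\end{pf}

  The exponent in the $2^{O(n)}$ algorithm of \cite{WM14} is therefore optimal up to a constant factor.

\section{Conclusion}\label{sec:concl}
  Under complete observation, the least information that a subsystem must report, to determine the winning states with every partner, is computable. So is a smallest exact abstraction, and both take time $2^{\Theta(n\log n)}$. The observer property and LCC together characterize the case in which the projection onto the interface is exact. Assuming only one of them does not make the coarsest report easier to compute.

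  The results concern abstractions that are valid with every partner. For one fixed plant, coarser ones may suffice, and the coordinator is still computed on the product of the abstractions. It remains to identify natural classes of subsystems for which Problem~\ref{problem} is solvable in polynomial time.

\section*{Auxiliary results}
  \begin{lem}[\cite{Saf88,Pit07}]\label{aux:det}
    A nondeterministic B\"uchi automaton with $m$ states has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities. It can be constructed in time $2^{O(m\log m)}$ times a polynomial in the size of the alphabet.
  \end{lem}

  \begin{lem}[\cite{EJ91,CJKLS17}]\label{aux:parity}
    The winner of a finite parity game has a positional winning strategy. A parity game with $V$ vertices and at most $\log_2 V$ priorities is solvable in time polynomial in $V$.
  \end{lem}

  \begin{lem}[\cite{CKS81}]\label{aux:alt}
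    Let $S(m)$ be $m$ or $m\log m$. A language decidable in deterministic time $2^{O(S(m))}$ is decided by an alternating Turing machine that uses space $O(S(m))$ and halts on all branches.
  \end{lem}

  \begin{lem}\label{aux:hier}
    Let $S(m)$ be $m$ or $m\log m$. Some EXPTIME-complete language is decidable in deterministic time $2^{O(S(m))}$ but not in time $O(2^{S(m)})$.
  \end{lem}
  \begin{pf}
    The time hierarchy theorem of \cite{HS65} gives a language with these two time properties. Take its disjoint union with an EXPTIME-complete language padded so that it is decidable in time $2^{O(m)}$.
  \qed\end{pf}

\end{document}
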